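\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Stochastic Linear Bandits Robust to an Unknown Number of Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear bandits against an attacker who sees each action and, in at most $C$ of the $T$ rounds, shifts its mean reward by an arbitrary amount before standard Gaussian noise is added. With two arms and unknown $C$, every no-regret learner is defeated by an attack with $C=o(T)$. The known remedy is to assume diverse contexts. We show that convex action sets need no such assumption. On the Euclidean ball, an algorithm that does not know $C$ has regret $\tilde O(d\sqrt T+\sqrt d\,C)$, which is minimax optimal even for known $C$. On adversarially chosen convex sets, one algorithm has regret $\tilde O(T^{3/4}+\sqrt{CT})$ for fixed $d$, and its regret is sublinear whenever $C$ is. Both terms are necessary on polytopes. More generally, for every compact action set we characterize the functions of $C$ that are attainable as regret bounds, up to factors polynomial in $d$ and $\log T$. We also show that the phenomenon disappears if the attacker sees the noise, if it pays by magnitude, or if the noise law is unknown.
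\end{abstract}

\section{Introduction}

Bandit algorithms are often deployed where someone has a reason to tamper with their feedback. The most damaging attackers wait to see which action was chosen \cite{jun,liushroff,garcelon}. A learner that has been persuaded that an action is bad will rarely play it, so the deception is cheap to maintain.

Bogunovic, Losalka, Krause and Scarlett \cite{blks} made this precise for linear bandits. When the attack budget $C$ is known, regret of order $\sqrt T+C$ is attainable up to logarithms. When it is unknown, a learner with uncorrupted regret $R$ can be driven to linear regret with a budget of $O(R)$. They also found an exception: if the environment supplies diverse contexts, then the greedy algorithm has regret additive in an unknown $C$. It is natural to ask whether a learner can supply the diversity itself. This seems unlikely at first. A no-regret learner can afford only small perturbations of its actions, and the attacker sees all of them.

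We show that it can, when the attacker shifts means and pays per round. To cancel the effect of a small perturbation, such an attacker must either act in almost every round, or act rarely with large shifts. The second option makes the rewards over-dispersed. The learner can measure the over-dispersion and enlarge its perturbations in response. We determine how far this defence goes on every action set.

\subsection{Problem Setting}\label{sec:setting}

The learner is given a compact action set $\A$ and a compact parameter set $\Theta$, both inside the Euclidean unit ball $\BB\subset\RR^d$. The parameter $\theta\in\Theta$ is unknown. In each round $t=1,\dots,T$:
\begin{itemize}
\item The learner selects $A_t\in\A$.
\item The adversary, who knows $\theta$, the algorithm, the history and $A_t$, selects any $c_t\in\RR$.
\item Fresh noise $\epsilon_t\sim\mathcal N(0,1)$ is drawn, and the learner observes $Y_t=\ip{\theta}{A_t}+c_t+\epsilon_t$.
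\end{itemize}
The adversary may randomize. It has \emph{budget} $C$ if $|\{t:c_t\neq0\}|\le C$ always holds. The learner is not told $C$.

Let $\mu^*(\theta)=\max_{a\in\A}\ip{\theta}{a}$ and $\Delta_\theta(a)=\mu^*(\theta)-\ip{\theta}{a}$. The regret is $R_T=\sum_t\Delta_\theta(A_t)$. We often use the identity
\begin{equation}\label{eq:id}
\Delta_{\theta'}(a)=\mu^*(\theta')-\mu^*(\theta)+\Delta_\theta(a)-\ip{\theta'-\theta}{a}.
\end{equation}

A \emph{profile} is a nondecreasing function $\Phi$ on $[0,\infty)$ with $\Phi(C)\ge\sqrt T+C$. A learner \emph{attains} $\Phi$ if $\EE R_T\le\Phi(C)$ for every $\theta$, every $C$ and every adversary with budget $C$. For $\Theta=\BB$ and fixed $\A$ with $|\A|\ge2$, regret $\Omega(\sqrt T+C)$ is unavoidable for $C\le T$ by standard arguments \cite{ls,lykouris}. The requirement $\Phi(C)\ge\sqrt T+C$ then costs only a constant factor.

Throughout, $T\ge2$ and $\delta\in(0,\frac12]$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(T/\delta)$.

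\begin{remark}\label{rem:model}
The model differs from that of \cite{blks} in three ways. The budget counts rounds, with no limit on the size of a shift. The adversary moves before the current noise is drawn. The noise law is known. Proposition~\ref{prop:needed} shows that none of these changes can be undone. They do not by themselves remove the obstruction of \cite{blks}: the attack behind it is a mean shift of constant size, and it still works on two arms (Section~\ref{sec:summary}). The four attacks listed in \cite[Sec.~4.1]{blks} are also mean shifts.
\end{remark}

\subsection{Related Work}

Against an adversary who does \emph{not} see the current action, regret additive in an unknown budget is attainable for independent arms \cite{gupta} and for linear bandits \cite{wei}. These methods build on \cite{lykouris} and rely on hiding the learner's randomization.

For an action-observing adversary with known budget, He \emph{et al.}~\cite{he} obtain $\tilde O(d\sqrt T+dC)$. Liu \emph{et al.}~\cite{ltww} and Di and Gu \cite{digu} extend the known-budget theory to adversarial rewards. For an unknown budget, the guarantees in \cite{blks,he,ding,xwang} become linear at some $C=o(T)$. The exception is the greedy result of \cite{blks}, which uses the diversity condition of \cite{kannan}. All of these works measure the budget by magnitude. For bounded shifts, their upper bounds carry over to our model. Liu and Lai \cite{liulai} count attacked rounds as we do, and their defence is given an upper bound on the count.

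In statistics, our contamination model is known as mean-shift contamination, or Efron's two-groups model. Characteristic functions are a standard tool for it \cite{caijin,kg}. The closest work is that of Wang, Chai and Gao \cite{wcg}. They show that confidence intervals adapting to an unknown contaminated fraction $\varepsilon$ have optimal length $n^{-1/4}+\sqrt\varepsilon$, up to logarithms. Our Lemma~\ref{lem:batch} is a single-frequency martingale version of their modulus certificate. It keeps the dependence on the true contamination level separate from the dependence on the apparent one, which is what yields additive regret. Injecting perturbations and testing the residual variance is also the idea of dynamic watermarking \cite{sk}. There the perturbation is secret, whereas ours is public.

We also borrow phased elimination \cite{ls,blks}, doubling a budget guess after a failed test \cite{wei}, barycentric spanners \cite{ak}, one-point gradient estimates \cite{fkm}, and moment matching for Gaussian mixtures \cite{cailow,wuyang}.

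\subsection{Contributions}

\begin{itemize}
\item For every $\A$ and $\Theta$, we characterize the attainable profiles by an explicit condition on pairs of parameters, up to factors polynomial in $d$ and $\log T$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item On the ball, the minimax regret is $\tilde\Theta(\min\{T,\,d\sqrt T+\sqrt d\,C\})$, whether or not $C$ is known (Theorems~\ref{thm:ball} and~\ref{thm:balllower}). To our knowledge, this is the first bound of this additive form for an unknown budget and an action-observing reward attacker that does not assume context diversity.
\item We give a geometric criterion for the convex sets that admit regret $\tilde O(\sqrt T+C)$. We also find the optimal rates on polytopes and on $\ell_q$ balls with $q\le2$ (Corollaries~\ref{cor:convex} and~\ref{cor:rates}).
\item For adversarially chosen convex action sets, with attacks on both contexts and rewards, one algorithm has sublinear regret under every sublinear attack (Theorem~\ref{thm:context}).
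\end{itemize}
Our results concern regret. We make no claim of computational efficiency.

\section{Algorithm and Regret Bounds}\label{sec:alg}

A rough calculation on the ball explains the results. An attack on a fraction $p$ of the rounds that adds $v$ to the reward variance can move a mean by at most about $\sqrt{pv}$. Perturbing the greedy action by $\rho$ costs $\rho^2$ per round. It locates the best direction to within $\sqrt{pv}/\rho$, and this error costs $pv/\rho^2$ per round. The learner cannot estimate $p$, but it can estimate $v$ to within $T^{-1/2}$, and $v\lesssim p$ for bounded shifts. The choice $\rho^2=v+T^{-1/2}$ therefore gives regret of order $p+T^{-1/2}$ per round. Algorithm~\ref{alg:ape} turns this into a method for arbitrary action sets and unbounded shifts.

\textbf{Estimating a mean and its dispersion.} After pulling one action $N$ times, the learner computes
\begin{equation}\label{eq:stats}
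Z=\frac{\sqrt e}{N}\sum_t e^{\ii Y_t},\qquad \hat\mu=\arg Z\ \text{ clipped to }[-1,1],\qquad D=N(1-|Z|),
\end{equation}
where $\arg Z\in(-\pi,\pi]$ and $\arg0=0$. Without attacks, $\EE Z$ lies on the unit circle. Mixing different means pulls it inside the circle, and $D$ measures by how much. Suppose that the true budget is $C$ and that the data look consistent with a budget $V\le C$. For $C\ge\sqrt N$, Lemma~\ref{lem:batch} shows that the error of $\hat\mu$ is of order $\sqrt{C(V+\sqrt N)}/N$, provided that $N\ge4C$.

\textbf{Secure profiles.} A learner that believes in $\theta$ and is willing to spend regret $B$ can pull an action $a$ about $B/\Delta_\theta(a)$ times. This motivates the following definition. Let $\Psi(B,V,C)$ be the supremum of
\[
n\big(\mu^*(\theta')-\mu^*(\theta)\big)
\]
over all $n\in\{1,\dots,T\}$ and $\theta,\theta'\in\Theta$ such that
\begin{equation}\label{eq:feas}
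|\ip{\theta'-\theta}{a}|\le\frac{\sqrt{C(V+\sqrt N)}}{N}\quad\text{for all real $N\in(C,n]$ and all $a\in\A$ with }\Delta_\theta(a)\le\frac BN .
\end{equation}
We call such a triple $(n,\theta,\theta')$ \emph{feasible}. Informally, $\Psi$ is the largest reward that a budget $C$ can conceal while posing as a budget $V$. It is nonincreasing in $B$. A profile $\Phi$ is \emph{secure} if
\begin{equation}\label{eq:secure}
\Psi(\Phi(V),V,C)\le\Phi(C)\qquad\text{for all } C\ge\sqrt T\text{ and }0\le V\le C .
\end{equation}

\textbf{Elimination and restarts.} The algorithm maintains a certified lower bound $V$ on the budget and explores as much as $\Phi(V)$ allows. It restarts when either the means or the dispersions prove that the budget exceeds $2V$. Its designs are barycentric spanners. Every compact set in $\RR^d$ contains a basis of its span in which each point of the set has coefficients in $[-1,1]$ \cite{ak}. For the set $\{0\}$ we use the spanner $\{0\}$.

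\begin{algorithm}[t]
\caption{Audited Phased Elimination (stop after $T$ pulls)}\label{alg:ape}
\begin{algorithmic}[1]
\Require Sets $\A$ and $\Theta$, profile $\Phi$, horizon $T$, confidence $\delta$
\State Set $\ell=4\sqrt{\log(4T/\delta)}$ and $V=0$.
\State Start a run: set $B=\Phi(V)+192d\ell\sqrt T$, $\Theta_0=\Theta$ and $h=0$.
\State Set $N_h=2^h$ and $\A_h=\{a\in\A:\Delta_\vt(a)\le B/N_h\text{ for some }\vt\in\Theta_h\}$.
\State Pull each $b$ in a barycentric spanner $\mathcal S_h$ of $\A_h$ exactly $N_h$ times, and compute $\hat\mu_b,D_b$ by \eqref{eq:stats}.
\State Set $\Theta_{h+1}=\{\vt\in\Theta_h: N_h|\ip{\vt}{b}-\hat\mu_b|\le16V+8\ell\sqrt{N_h}\text{ for all }b\in\mathcal S_h\}$.
\State If $\Theta_{h+1}=\emptyset$ or $\max_bD_b>4V+\ell\sqrt{N_h}$, set $V\gets2V+1$ and go to step 2.
\State Otherwise the epoch \emph{passes}: set $h\gets h+1$ and go to step 3.
\end{algorithmic}
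\end{algorithm}

\begin{remark}
Our upper bounds use the noise law only through $\EE e^{\ii\epsilon_t}=e^{-1/2}$. Any known nonzero value would do, with different constants, so Laplace and Cauchy noise are also covered.
\end{remark}

\subsection{Upper Bounds on Regret}

Our first result says that every secure profile is essentially attainable. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\Phi$ be secure, and let $L=(64d\ell)^2=O(d^2\log(T/\delta))$. For every $\theta$ and every budget $C$, with probability at least $1-\delta$, Algorithm~\ref{alg:ape} satisfies
\[
R_T=O\Big(\big(d\,\Phi(LC)+d^2\sqrt{T\log(T/\delta)}\,\big)\log^2T\Big).
\]
\end{theorem}

Taking $\delta=1/T$ gives the same bound in expectation.

On the ball, a perturbed greedy method removes the loss in $d$. It starts from $\vt=0$, $N=1$ and $V=\sqrt{dT}$, and repeats the following epoch.
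\begin{enumerate}
\item Choose an orthonormal basis $f_1,\dots,f_d$ with $\vt=\|\vt\|f_1$. Set $\rho^2=\min\{\frac12,\sqrt d\,V/(N\|\vt\|)\}$.
\item For $N$ rounds, play $A_t=\sqrt{1-\rho^2}\,f_1+\frac{\rho}{\sqrt{d-1}}\sum_{j\ge2}\xi_{t,j}f_j$, with independent uniform signs $\xi_{t,j}$.
\item Let $\hat\theta$ minimize $\hat\cL(\theta')=\sum_t\big(1-\sqrt e\cos(Y_t-\ip{\theta'}{A_t})\big)$ over $\BB$, where the sum is over this epoch.
\item If $\hat\cL(\hat\theta)>V$, double $V$. Otherwise set $\vt\gets\hat\theta$ and double $N$.
\end{enumerate}

\begin{theorem}\label{thm:ball}
Let $\A=\Theta=\BB$ and $d\ge2$. For every $\theta$ and every budget $C$, with probability at least $1-\delta$, the perturbed greedy method satisfies $R_T=\tilde O(d\sqrt T+\sqrt d\,C)$.
\end{theorem}

This is also proved in Appendix~\ref{app:upper}.

\subsection{Algorithm-Independent Lower Bounds on Regret}

The results of this subsection are proved in Appendix~\ref{app:lower}. The first is a converse to Theorem~\ref{thm:upper} for every action set.

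\begin{theorem}\label{thm:lower}
There is a number $L'=O(\log^5T)$, depending only on $T$, such that for all $\A$ and $\Theta$ the following holds. If some learner attains $\Phi$, then the profile $C\mapsto3\Phi(L'C)$ is secure.
\end{theorem}

The next result shows that Theorem~\ref{thm:ball} is tight in all three parameters.

\begin{theorem}\label{thm:balllower}
Let $\A=\Theta=\BB$ and $T\ge d^2$. Every learner, even one that knows $C$, has worst-case expected regret $\tilde\Omega(\min\{T,\,d\sqrt T+\sqrt d\,C\})$.
\end{theorem}

\textbf{Discussion.} Different versions of the action-observing adversary are often treated as interchangeable. For an unknown budget they are not.

\begin{proposition}\label{prop:needed}
Let $\A$ span $\RR^d$, with $d\ge2$ and $\Theta=\BB$. Change the model in any one of the following ways:
\begin{itemize}
\item[(a)] the budget bounds $\sum_t|c_t|$;
\item[(b)] the adversary sees $\epsilon_t$ before choosing $c_t$;
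\item[(c)] the noise is only known to be centered and $2$-sub-Gaussian, with a law that may depend on the action.
\end{itemize}
Then a learner whose expected regret is at most $R=o(T)$ on all uncorrupted instances has expected regret $\Omega(T)$ under some attack with budget $O(\sqrt{RT})=o(T)$. The constants depend only on $\A$.
\end{proposition}

\subsection{Summary of Upper vs.~Lower Bounds}\label{sec:summary}

We now evaluate \eqref{eq:secure} for $\Theta=\BB$ and a fixed set $\A$ spanning $\RR^d$. Constants may depend on $\A$. For $q\in[1,2]$, let
\[
\Phi_q(C)=T^{1-q/4}+T^{1-q/2}C^{q/2}.
\]
For convex $\A$, what matters is how quickly the set of near-optimal actions grows with the allowed gap. Define
\[
\|v\|_{\theta,\alpha}=\max\{|\ip va|:a\in\A,\ \Delta_\theta(a)\le\alpha\},\qquad G(\alpha,\eta)=\sup_{\theta\in\BB,\,v\ne0}\frac{\|v\|_{\theta,\eta}}{\|v\|_{\theta,\alpha}}.
\]
The following two corollaries are proved in Appendix~\ref{app:geometry}.

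\begin{corollary}\label{cor:convex}
Let $\A$ be convex and $q\in[1,2]$. Expected regret $\tilde O(\Phi_q(C))$ is attainable simultaneously for all $C$ if and only if
\begin{equation}\label{eq:growth}
G(\alpha,\eta)\le\operatorname{polylog}(e/\alpha)\;\eta^{1-1/q}\alpha^{-1/q}\qquad\text{for all }0<\alpha\le\eta\le1 .
\end{equation}
This condition holds with $q=1$ for every convex set, and with exponent $q$ for the unit $\ell_q$ ball.
\end{corollary}

\begin{corollary}\label{cor:rates}
Let $d\ge2$, and let $\A$ be a polytope (with $q=1$) or the unit $\ell_q$ ball with $q\in(1,2]$. Suppose that a learner attains $\Phi$, and that $\Phi(C^\circ)=o(T)$ for some $C^\circ=\tilde\Omega(T)$. Then $\Phi(C)=\tilde\Omega(\Phi_q(C))$ for all $C\le T$.
\end{corollary}

For learners that must tolerate budgets up to $T/\operatorname{polylog}T$, the picture is as follows.
\begin{itemize}
\item On two arms $\{e_1,e_2\}$, the uncorrupted regret must be $\tilde\Omega(T)$. Indeed, the triple $(T,\frac14e_1,\frac14e_1+\frac12e_2)$ gives $\Psi(B,0,C)\ge T/4$ whenever $C\ge4B$. This is the obstruction of \cite{blks}.
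\item On every polytope, including the segment joining those two arms, the optimal regret is $\tilde\Theta(T^{3/4}+\sqrt{CT})$.
\item On the $\ell_q$ ball with $q\in(1,2]$, it is $\tilde\Theta(T^{1-q/4}+T^{1-q/2}C^{q/2})$.
\item On a convex set, it is $\tilde\Theta(\sqrt T+C)$ exactly when $G(\alpha,\eta)\le\sqrt{\eta/\alpha}$ up to logarithmic factors.
\end{itemize}

\section{Self-Perturbation in the Contextual Setting}\label{sec:context}

We now let an adaptive adversary present a compact convex set $\A_t\subseteq\BB$ in each round, with $\theta\in\BB$. One example is the convex hull of $k$ context vectors, when fractional allocations are allowed. No diversity is assumed. The regret is $R_T=\sum_t\max_{a\in\A_t}\ip{\theta}{a-A_t}$.

In each of its $C$ rounds, the adversary may also show the learner false features in $\BB$, a possibility raised in \cite{blks}. Such a round is an arbitrary mean shift relative to the displayed features, and its true regret is at most $2$. We may therefore treat the displayed sets as the true ones and add $2C$ to the regret.

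\textbf{Algorithm.} Let $\mathcal U\subset\BB$ be a $\frac1T$-net with $|\mathcal U|\le(3T)^d$, and put
\[
\Lambda=\sqrt{2T\log(4|\mathcal U|/\delta)},\qquad\psi(x)=\sqrt x\,\big(1+\tfrac12\log\tfrac1x\big).
\]
The function $\psi$ increases on $(0,1]$ to $\psi(1)=1$. We assume $\Lambda\le T$, since otherwise the bound below is trivial.

Algorithm~\ref{alg:ctx} runs two copies of Hedge (exponential weights) on $\mathcal U$. The first, $p_t$, chooses the action. The second, $p'_t$, predicts its reward. The size of the perturbation follows the accumulated prediction error.

\begin{algorithm}[t]
\caption{Self-Perturbed Hedge (round $t$)}\label{alg:ctx}
\begin{algorithmic}[1]
\State For $\vt\in\mathcal U$, let $a_t(\vt)$ maximize $\ip{\vt}{\cdot}$ over $\A_t$. Set $x_t=\sum_\vt p_t(\vt)a_t(\vt)$.
\State Let $b_1,\dots,b_d$ be a barycentric spanner of $\A_t-x_t$, padded with zero vectors. Write $a_t(\vt)-x_t=\sum_j\lambda_j(\vt)b_j$, with coefficient $0$ on zero vectors.
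\State Set $V_t=\min\big\{T,\ \Lambda+\max_{0\le n<t}\sum_{\tau\le n}(1-\re Z_\tau-5\rho_\tau^2)\big\}$ and $\rho_t=\psi(V_t/T)$.
\State Draw $J\in\{1,\dots,d\}$ and $S\in\{0,1\}$ uniformly and independently. Play $A_t=x_t+\rho_tSb_J$.
\State Set $Z_t(\vt)=\sqrt e\,e^{\ii(Y_t-\ip{\vt}{x_t})}$ and $Z_t=\sum_\vt p'_t(\vt)Z_t(\vt)$.
\State Update $p'_t$ with gains $\re Z_t(\vt)$, and update $p_t$ with gains $g_t(\vt)=\frac{2d}{\rho_t}(2S-1)\lambda_J(\vt)\im Z_t$.
\end{algorithmic}
\end{algorithm}

The gains of $p'_t$ are bounded in absolute value by $M=2$, and those of $p_t$ by $M=4d\sqrt{T/\Lambda}$. Each copy uses the learning rate $M^{-1}\sqrt{2\log|\mathcal U|/T}$ for its own $M$. The following bound is proved in Appendix~\ref{app:context}.

\begin{theorem}\label{thm:context}
For every $\theta$ and every budget $C$, with probability at least $1-\delta$, Algorithm~\ref{alg:ctx} satisfies
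\[
R_T=O\Big(d\sqrt{T\bar C}\,\log\frac{eT}{\bar C}\Big),\qquad\text{where }\bar C=\min\{T,\,C+\Lambda\}.
\]
In particular, $R_T=\tilde O(d^{5/4}T^{3/4}+d\sqrt{CT})$. For fixed $d$ and $\delta=1/T$, we have $\EE R_T=o(T)$ whenever $C=o(T)$.
\end{theorem}

A fixed polytope is a special case. By Corollary~\ref{cor:rates}, the dependence on $T$ and $C$ is therefore optimal up to logarithms among learners with this level of robustness.

\section{Conclusion}

Against mean-shift attacks on an unknown number of rounds, the geometry of the action set determines how robust a learner can be. We characterized the attainable regret bounds for every action set. Convexity suffices for sublinear regret under all sublinear attacks, and on the ball it costs only logarithmic factors not to know the budget. Polynomial-time algorithms, the exact dependence on $d$ for general sets, and Gaussian noise of unknown variance remain open.

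\begin{thebibliography}{99}\small
\bibitem{ak} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{bcl} K.~Ball, E.~Carlen, and E.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 1994.
\bibitem{blks} I.~Bogunovic, A.~Losalka, A.~Krause, and J.~Scarlett. Stochastic linear bandits robust to adversarial attacks. \emph{AISTATS}, 2021. arXiv:2007.03285.
\bibitem{caijin} T.~Cai and J.~Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.}, 2010.
\bibitem{cailow} T.~Cai and M.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 2011.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
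\bibitem{digu} Q.~Di and Q.~Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.
\bibitem{ding} Q.~Ding, C.-J.~Hsieh, and J.~Sharpnack. Robust stochastic linear contextual bandits under adversarial attacks. \emph{AISTATS}, 2022.
\bibitem{fkm} A.~Flaxman, A.~Kalai, and H.~B.~McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem{garcelon} E.~Garcelon \emph{et al.} Adversarial attacks on linear contextual bandits. \emph{NeurIPS}, 2020.
\bibitem{gupta} A.~Gupta, T.~Koren, and K.~Talwar. Better algorithms for stochastic bandits with adversarial corruptions. \emph{COLT}, 2019.
\bibitem{he} J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.
\bibitem{jun} K.-S.~Jun, L.~Li, Y.~Ma, and X.~Zhu. Adversarial attacks on stochastic bandits. \emph{NeurIPS}, 2018.
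\bibitem{kannan} S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner, and Z.~S.~Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. \emph{NeurIPS}, 2018.
\bibitem{kg} S.~Kotekal and C.~Gao. Optimal estimation of the null distribution in large-scale inference. \emph{IEEE Trans. Inf. Theory}, 2025.
\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{liushroff} F.~Liu and N.~Shroff. Data poisoning attacks on stochastic bandits. \emph{ICML}, 2019.
\bibitem{liulai} G.~Liu and L.~Lai. Action-manipulation attacks against stochastic bandits: attacks and defense. arXiv:2002.08000, 2020.
\bibitem{ltww} H.~Liu, A.~Tajdini, A.~Wagenmaker, and C.-Y.~Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. \emph{NeurIPS}, 2024.
\bibitem{lykouris} T.~Lykouris, V.~Mirrokni, and R.~Paes Leme. Stochastic bandits robust to adversarial corruptions. \emph{STOC}, 2018.
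\bibitem{sk} B.~Satchidanandan and P.~R.~Kumar. Dynamic watermarking: active defense of networked cyber-physical systems. \emph{Proc. IEEE}, 2017.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wcg} Q.~Wang, S.~Chai, and C.~Gao. Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992, 2026.
\bibitem{xwang} X.~Wang \emph{et al.} Stochastic bandits robust to adversarial attacks. arXiv:2408.08859, 2024.
\bibitem{wei} C.-Y.~Wei, C.~Dann, and J.~Zimmert. A model selection approach for corruption robust reinforcement learning. \emph{ALT}, 2022.
\bibitem{wuyang} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 2020.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:alg} (Upper Bounds)}\label{app:upper}

We may assume that $C$ is an integer with $C\le T$.

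\subsection{Single Batch Analysis}

\begin{lemma}\label{lem:batch}
With probability at least $1-\delta$, every batch of $N$ pulls of an action with true mean $\mu$ satisfies:
\begin{itemize}
\item[(a)] $D\le2C+\ell\sqrt N$;
\item[(b)] $N|\hat\mu-\mu|\le8C+8\ell\sqrt N$;
\item[(c)] if $N\ge4C$, then $N|\hat\mu-\mu|\le4\sqrt{C(D+\ell\sqrt N)}+8\ell\sqrt N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z=\frac1N\sum_te^{\ii(\mu+c_t)}$ and $\zeta=\ell/\sqrt N$. Given the past and $c_t$, the mean of $\sqrt e\,e^{\ii Y_t}$ is $e^{\ii(\mu+c_t)}$. The Azuma--Hoeffding inequality, applied to real and imaginary parts, gives $\mathbb P(|Z-z|>\zeta)\le4e^{-\ell^2/(4e)}\le\delta/T$. There are at most $T$ batches, so we may assume $|Z-z|\le\zeta$ in all of them.

Put $p=C/N$ and $v=1-|z|$. Then $0\le v\le2p$ and $|D-Nv|\le\ell\sqrt N$, which gives (a).

If $p>\frac14$, then (b) is trivial and (c) is vacuous. For $p\le\frac14$, both follow from
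\begin{equation}\label{eq:angle}
|\hat\mu-\mu|\le4\sqrt{pv}+8\zeta .
\end{equation}
To prove \eqref{eq:angle}, let $\phi\in[0,\pi]$ be the angle between $z$ and $e^{\ii\mu}$. At least $N-C$ terms of $z$ equal $e^{\ii\mu}$, so
\[
p^2\ge|z-(1-p)e^{\ii\mu}|^2=(p-v)^2+2|z|(1-p)(1-\cos\phi).
\]
Since $|z|\ge\frac12$, this gives $1-\cos\phi\le\frac83pv$. Using $1-\cos\phi\ge2\phi^2/\pi^2$, we get $\phi\le4\sqrt{pv}$.

If the right side of \eqref{eq:angle} is at least $2$, there is nothing to prove. Otherwise $\zeta<\frac14$, and the angle between $Z$ and $z$ is at most $\arcsin(2\zeta)\le8\zeta$. The angle between $Z$ and $e^{\ii\mu}$ is then at most $4\sqrt{pv}+8\zeta<\pi-1$. As $|\mu|\le1$, this angle equals $|\arg Z-\mu|$. Clipping can only reduce the error.
\end{proof}

\subsection{Regret Analysis (Theorem \ref{thm:upper})}

We work on the event of Lemma~\ref{lem:batch}. If $C\le2V$, then by (a) and (b) the dispersion test never fails and $\theta$ stays in every $\Theta_h$. A restart therefore implies $C\ge2V+1$. Hence $V\le C$ at all times. There are $O(\log T)$ runs, each with $O(\log T)$ epochs.

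Fix a run. The sets $\Theta_h$ and $\A_h$ are compact and decreasing in $h$, and $\A_0=\A$. Let $E=24d(C+\ell\sqrt T)$. Step 5, Lemma~\ref{lem:batch}(b) and the spanner property give
\begin{equation}\label{eq:crude}
|\ip{\theta-\vt}{a}|\le E/N_j\qquad\text{for all }\vt\in\Theta_{j+1},\ a\in\A_j .
\end{equation}
We claim that if the run reaches epoch $h\ge1$, then every $\vt\in\Theta_h$ satisfies
\begin{equation}\label{eq:value}
N_{h-1}\big(\mu^*(\theta)-\mu^*(\vt)\big)\le\max\{E,\Phi(LC)\}.
\end{equation}

\emph{Case $C\le\sqrt T$.} Here $4E\le B$. Let $a^*$ be optimal for $\theta$, and let $a'$ be optimal for $\vt$. Then $a'\in\A_j$ for all $j\le h$. If $a^*\in\A_j$ and $j<h$, then \eqref{eq:crude} gives
\[
\Delta_\vt(a^*)\le\ip{\vt-\theta}{a'-a^*}\le2E/N_j\le B/N_{j+1},
\]
so $a^*\in\A_{j+1}$. By induction $a^*\in\A_{h-1}$. Hence $\mu^*(\theta)-\mu^*(\vt)\le\ip{\theta-\vt}{a^*}\le E/N_{h-1}$.

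\emph{Case $C>\sqrt T$.} By security, it suffices to show that $(N_{h-1},\vt,\theta)$ is feasible for $\Psi(\Phi(V),V,LC)$. Let $N\in(LC,N_{h-1}]$ and $\Delta_\vt(a)\le\Phi(V)/N$. Choose $j\le h-1$ with $N_j\le N<2N_j$. Then $a\in\A_j$ and $N_j\ge4C$.

Put $U=V+\sqrt N$, so that $U\le2C$. Epoch $j$ passed, so $D_b+\ell\sqrt{N_j}\le4\ell U$ for all $b\in\mathcal S_j$. Lemma~\ref{lem:batch}(c) and step 5 now give
\[
N_j|\ip{\theta-\vt}{b}|\le8\sqrt{\ell CU}+16\ell U\le32\ell\sqrt{CU}.
\]
By the spanner property, $|\ip{\theta-\vt}{a}|\le64d\ell\sqrt{CU}/N=\sqrt{LC\,U}/N$. This is \eqref{eq:feas}, so \eqref{eq:value} holds.

Finally, let $a\in\A_h$ with $h\ge1$, and choose $\vt\in\Theta_h$ with $\Delta_\vt(a)\le B/N_h$. By \eqref{eq:id}, \eqref{eq:crude} and \eqref{eq:value},
\[
N_h\Delta_\theta(a)\le2\max\{E,\Phi(LC)\}+B+2E=O\big(\Phi(LC)+d\ell\sqrt T\big),
\]
where we used $24dC\le LC\le\Phi(LC)$. Each epoch pulls at most $d$ actions $N_h$ times each, and epoch $0$ costs at most $2d$. Summing over the $O(\log^2T)$ epochs proves the theorem. \qed

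\subsection{Regret Analysis on the Ball (Theorem \ref{thm:ball})}

Assume $T\ge d^2$, since otherwise the bound is trivial. Write $\lesssim$ for inequality up to an absolute constant, and let $C_+=C+\sqrt{dT}$.

\textbf{Concentration.} Within an epoch, $A_t=Q\xi_t$, where $\xi_t=(1,\xi_{t,2},\dots,\xi_{t,d})$ and the matrix $Q$ has smallest singular value at least $\rho/\sqrt d$. For $\theta'\in\BB$, put
\[
u=Q^\top(\theta'-\theta),\qquad y_t=\ip{u}{\xi_t}=\ip{\theta'-\theta}{A_t},\qquad\cL(\theta')=\sum_t\big(1-\cos(c_t-y_t)\big),
\]
and let $W=\hat\cL-\cL$. There is an absolute constant $K_0$ such that, with probability at least $1-\delta$, the following hold in every completed epoch, for every $\theta'\in\BB$ and every subset $I$ of its rounds:
\begin{gather}
|W(\theta')|\lesssim\ell\sqrt{dN},\qquad|W(\theta')-W(\theta)|\lesssim\ell\sqrt{dN}\,\|u\|+\ell,\label{eq:W}\\
\sum_{t\in I}y_t^2\lesssim\ell^2(|I|+d)\|u\|^2,\qquad\sum_ty_t^2\ge\tfrac12N\|u\|^2\ \text{ if }N\ge K_0\ell^2d.\label{eq:design}
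\end{gather}

To see \eqref{eq:W}, note that $W(\theta')$ is a sum of bounded martingale differences. The increments of $W(\theta')-W(\theta)$ are centered and bounded by $3|y_t|$, so they are conditionally $O(\|u\|)$-sub-Gaussian. Take a union bound over a $\frac1T$-net of $\BB$, and use that $W$ is $3N$-Lipschitz.

For \eqref{eq:design}, recall that an $n\times d$ matrix with independent, centered, isotropic, $O(1)$-sub-Gaussian rows has all singular values in $\sqrt n\pm O(\sqrt d+r)$ with probability at least $1-2e^{-r^2}$ \cite[Thm.~4.6.1]{vershynin}. We can center the rows $\xi_t$ by multiplying them by independent signs, which does not change the singular values. Then take a union bound over the at most $T^n$ subsets of each size $n$.

\textbf{One epoch.} Since $\hat\cL(\hat\theta)\le\hat\cL(\theta)\le2C+|W(\theta)|$, we always have $V\lesssim\ell C_+$. Since $\hat\cL\le3T$, there are $O(\log T)$ epochs.

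Consider an epoch whose estimate is accepted, and suppose that $N\ge K_1\ell^2C_+$ for a large absolute constant $K_1$. Take $\theta'=\hat\theta$. By \eqref{eq:W} and $V\ge\sqrt{dT}$,
\begin{equation}\label{eq:basic}
\cL(\hat\theta)\lesssim\ell V,\qquad\cL(\hat\theta)-\cL(\theta)\le W(\theta)-W(\hat\theta)\lesssim\ell\sqrt{dN}\|u\|+\ell .
\end{equation}
Let $I$ be the set of attacked rounds. A round outside $I$ contributes $1-\cos y_t\ge y_t^2/3$ to $\cL(\hat\theta)-\cL(\theta)$, because $|y_t|\le2$. A round in $I$ contributes
\[
\cos c_t-\cos(c_t-y_t)\ge-|y_t\sin(c_t-y_t)|-y_t^2/2 .
\]
Moreover, $\sum_t\sin^2(c_t-y_t)\le2\cL(\hat\theta)$. By Cauchy--Schwarz and \eqref{eq:design},
\[
\cL(\hat\theta)-\cL(\theta)\ge\frac13\sum_ty_t^2-\sum_{t\in I}y_t^2-\Big(2\cL(\hat\theta)\sum_{t\in I}y_t^2\Big)^{1/2}\ge\frac{N\|u\|^2}{12}-O\big(\sqrt{\ell^3VC_+}\big)\|u\| .
\]
Combining this with \eqref{eq:basic} and $dN\le VC_+$ gives $\|u\|^2\lesssim\ell^3VC_+/N^2$.

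Now use $\|\hat\theta-\theta\|^2\le d\|u\|^2/\rho^2$ and $\rho^{-2}\le2+N\|\vt\|/(\sqrt dV)$. For a large absolute constant $K_2\ge2K_1$, we obtain
\begin{equation}\label{eq:step}
\|\hat\theta-\theta\|^2\le\gamma_N(\gamma_N+\|\vt\|),\qquad\text{where }\gamma_N=K_2\ell^3\sqrt d\,C_+/N .
\end{equation}
If $N<K_1\ell^2C_+$, then $\gamma_N\ge2$ and \eqref{eq:step} holds trivially.

\textbf{Regret.} We claim that at the start of each epoch,
\[
\|\vt-\theta\|^2\le25\gamma_N(\gamma_N+\|\theta\|).
\]
This holds initially, and a rejected epoch changes neither $\vt$ nor $N$. The claim implies $\gamma_N+\|\vt\|\le6(\gamma_N+\|\theta\|)$. After an accepted epoch, \eqref{eq:step} then bounds the new squared error by $24\gamma_{2N}(\gamma_{2N}+\|\theta\|)$, which completes the induction.

If $\|\theta\|\le200\gamma_N$, every action has gap at most $400\gamma_N$. Otherwise $\|\vt-\theta\|^2\le50\gamma_N\|\theta\|\le\|\theta\|^2/4$, so $\|\theta\|\le2\|\vt\|$. Using $\|A_t-f_1\|^2\le2\rho^2$, we get
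\[
\Delta_\theta(A_t)=\frac{\|\theta\|}2\Big\|A_t-\frac\theta{\|\theta\|}\Big\|^2\le2\rho^2\|\theta\|+\frac{4\|\vt-\theta\|^2}{\|\theta\|}\le\frac{4\sqrt dV}N+200\gamma_N\lesssim\gamma_N .
\]
Each of the $O(\log T)$ epochs thus costs $O(N\gamma_N)=O\big(\ell^3(d\sqrt T+\sqrt d\,C)\big)$. \qed

\section{Proofs for Section \ref{sec:context} (Contextual Setting)}\label{app:context}

Assume $\bar C=C+\Lambda\le T$, since otherwise Theorem~\ref{thm:context} is trivial. Choose $\vt^*\in\mathcal U$ within distance $1/T$ of $\theta$. Let $\EE_t$ denote expectation given the past and $\A_t$. Put $\mu_t=\ip{\theta}{A_t}+c_t$, and define
\[
\beta_t=\EE_t\mathbf 1\{c_t\ne0\},\qquad s_t=\EE_t[1-\re Z_t].
\]

We use two standard facts about quantities in $[-M,M]$. First, Hedge with the stated learning rate has regret at most $M\sqrt{2T\log|\mathcal U|}\le M\Lambda$ on every prefix of the rounds \cite[Thm.~2.2]{cbl}. Second, by the maximal Azuma--Hoeffding inequality, with probability at least $1-\delta/4$ no partial sum deviates in a specified direction from the sum of its conditional means by more than $M\Lambda$. We assume the latter for upper deviations of $\re Z_t$, and for lower deviations of $\re Z_t(\vt^*)$, $g_t(\vt^*)$ and $\mathbf 1\{c_t\ne0\}$.

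The nonzero $b_j$ are linearly independent, so $\sum_\vt p_t(\vt)\lambda_j(\vt)=0$ for each $j$. Hence $\sum_\vt p_t(\vt)g_t(\vt)=0$. The two facts therefore give
\begin{equation}\label{eq:hedge}
\sum_t\beta_t\le\bar C,\qquad\sum_t\EE_tg_t(\vt^*)\le8d\sqrt{T\Lambda}.
\end{equation}

\begin{lemma}\label{lem:radius}
We have $\rho_1\le\dots\le\rho_T\le\sqrt7\,\psi(\bar C/T)$ and $\sum_ts_t/\rho_t^2\le13T$.
\end{lemma}

\begin{proof}
The sequence $V_t$ is nondecreasing, and hence so is $\rho_t$. If $c_t=0$, then $|\mu_t-\ip{\vt^*}{x_t}|\le2\rho_t+1/T\le3\rho_t$. It follows that $\EE_t[1-\re Z_t(\vt^*)]\le5\rho_t^2+2\beta_t$. By the regret bound for $p'_t$ and concentration, every partial sum in step 3 is at most $2\bar C+4\Lambda$. So $V_t\le7\bar C$. Since $\psi(x)/\sqrt x$ is decreasing, the first claim follows.

Let $\sigma_t=\sum_{\tau\le t}(s_\tau-5\rho_\tau^2)$. If $V_t<T$, then step 3 and concentration give $\sigma_t\le(V_t-\Lambda)+3+2\Lambda\le4V_t$. If $V_t=T$, then $\sigma_t\le2T\le4V_t$. The weights $\rho_t^{-2}$ are nonincreasing, so summation by parts, with $V_0=0$, gives
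\[
\sum_t\frac{s_t-5\rho_t^2}{\rho_t^2}\le4\sum_t\frac{V_t-V_{t-1}}{\psi(V_t/T)^2}\le4T\int_0^1\frac{dx}{\psi(x)^2}=8T.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Let $r_t=\ip{\theta}{a_t(\vt^*)-x_t}$. Then
\[
r_t\le\EE_tg_t(\vt^*)+O(d)\Big(\rho_t+\beta_t+\sqrt{s_t}+\frac{\sqrt{\beta_ts_t}}{\rho_t}\Big).
\]
\end{lemma}

\begin{proof}
We omit the index $t$. Let $w=\sum_\vt p'(\vt)e^{-\ii\ip{\vt}{x}}$, so that $|w|\le1$, and put
\[
z=we^{\ii\mu},\qquad z^0=we^{\ii\ip{\theta}{A}},\qquad u=we^{\ii\ip{\theta}{x}}.
\]
Averaging over the noise replaces $Z$ by $z$ in both $\EE g(\vt^*)$ and $s$. Since $|z|\le1$, we have $|1-z|^2\le2(1-\re z)$. Hence $\EE|1-z|^2\le2s$.

If $\beta>\frac12$, then $r\le2\le4\beta$ and $|\EE g(\vt^*)|\le2d\sqrt{2s}/\rho\le4d\sqrt{\beta s}/\rho$. This proves the claim in that case.

Now let $\beta\le\frac12$. The number $u$ is fixed given the past and $\A_t$. Also $|z^0-u|\le2\rho$, and $z=z^0$ when $c=0$. Therefore
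\[
|1-u|\le2\rho+\EE\big[|1-z|\,\big|\,c=0\big]\le2\rho+2\sqrt s,\qquad|\im z^0|\le4\rho+2\sqrt s .
\]
Replacing $z$ by $z^0$ changes $\EE g(\vt^*)$ by at most
\[
\frac{2d}\rho\,\EE\big[\mathbf 1\{c\ne0\}(|\im z|+|\im z^0|)\big]\le\frac{2d}\rho\big(\sqrt{2\beta s}+4\beta\rho+2\beta\sqrt s\big).
\]
After this replacement, averaging over $S$ and $J$ gives
\[
\frac1\rho\sum_j\lambda_j(\vt^*)\im\big(u(e^{\ii\rho\ip{\theta}{b_j}}-1)\big).
\]
Since $|\ip{\theta}{b_j}|\le2$ and $\sum_j\lambda_j(\vt^*)\ip{\theta}{b_j}=r$, this is within $2d\rho$ of $r\re u$. Finally, $|r-r\re u|\le2|1-u|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:context}]
The regret in round $t$ is at most $r_t+2\rho_t+2/T$. By Lemma~\ref{lem:radius}, \eqref{eq:hedge} and Cauchy--Schwarz,
\[
\sum_t\sqrt{s_t}\le\sqrt{13}\,T\rho_T,\qquad\sum_t\frac{\sqrt{\beta_ts_t}}{\rho_t}\le\sqrt{13T\bar C}.
\]
Summing Lemma~\ref{lem:round} and using \eqref{eq:hedge} gives $R_T=O\big(dT\rho_T+d\sqrt{T\bar C}\big)=O\big(dT\psi(\bar C/T)\big)$.
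\end{proof}

\section{Proofs of Lower Bounds}\label{app:lower}

\subsection{Hiding a Small Shift}

For a law $\nu$, write $\bar\nu=\nu*\mathcal N(0,1)$, and write $\delta_x$ for a point mass. Suppose that $\nu$ and $\nu'$ are laws on $[-1,1]$ with equal means and central moments $M_j,M_j'$. Then
\begin{equation}\label{eq:chi}
\KL(\bar\nu\|\bar\nu')\le\chi^2(\bar\nu\|\bar\nu')\le\sqrt e\sum_{j\ge2}\frac{(M_j-M_j')^2}{j!}.
\end{equation}
This is a standard bound \cite{cailow,wuyang}. After centering, the density of $\bar\nu$ relative to $\mathcal N(0,1)$ has the Hermite expansion $\sum_jM_jH_j/j!$, and similarly for $\bar\nu'$. The latter density is at least $e^{-1/2}$ by Jensen's inequality. Orthogonality then gives \eqref{eq:chi}.

Let $m=\lceil\log_2T\rceil+22$. Let $P_j$ be the Chebyshev polynomials, and let $\lambda$ be the arcsine law on $[-1,1]$. On this interval, $|P_j|\le1$, $|P_j'|\le j^2$ and $|P_j''|\le j^4$. The $P_j$ are orthogonal under $\lambda$, with $\int P_j^2\,d\lambda=\frac12$ for $j\ge1$.

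\begin{lemma}\label{lem:mask}
Let $\omega$ be a law on $[-1,1]$, let $\tau_j=\int P_j\,d\omega-P_j(0)$, and let $\kappa\ge2\sum_{j=1}^m|\tau_j|$. Put $\nu=(\delta_0+\kappa\lambda)/(1+\kappa)$. Then there is a law $\nu'\ge\omega/(1+\kappa)$ on $[-1,1]$ with $\KL(\bar\nu\|\bar\nu')\le1/(100T)$.
\end{lemma}

\begin{proof}
Let $f=2\sum_{j=1}^m\tau_jP_j$. Then $|f|\le\kappa$ and $\int f\,d\lambda=0$, so $\nu'=(\omega+(\kappa-f)\lambda)/(1+\kappa)$ is a probability law. By orthogonality, $\nu$ and $\nu'$ give the same integral to each of $P_0,\dots,P_m$. They therefore share their first $m$ moments. By \eqref{eq:chi} and $8^j/j!\le e^8$, the divergence is at most
\[
\sqrt e\sum_{j>m}\frac{4^{j+1}}{j!}\le4e^{8.5}2^{-m}\le\frac1{100T}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pair}
Let $C\ge\sqrt T$, $0\le V\le C$ and $0<N\le T$. Let $x\in\RR$, and suppose that either $N\le C$ or $|x|\le\sqrt{C(V+\sqrt N)}/N$. Then there are laws $\nu,\nu'$ with
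\[
1-\nu(\{0\})\le\frac{m^5V}N,\qquad1-\nu'(\{x\})\le\frac{2m^5C}N,\qquad\KL(\bar\nu\|\bar\nu')\le\frac1{100N}.
\]
\end{lemma}

\begin{proof}
If $N\le25C$, take $\nu=\nu'=\delta_0$. Otherwise let $p=25C/N$ and
\[
\omega=(1-p)\delta_x+p\,\delta_{-(1-p)x/p}.
\]
Since $|x|\le\sqrt2\,C/N$, this law is supported on $[-1,1]$. It has mean zero and variance $s\le x^2/p\le(V+\sqrt N)/(25N)$.

If $V\le\sqrt N$, take $\nu=\delta_0$ and $\nu'=\omega$. All moments of $\omega$ of order at least two are at most $s$ in absolute value. So \eqref{eq:chi} bounds the divergence by $\sqrt e\,(e-2)s^2\le1/(100N)$.

If $V>\sqrt N$, Taylor's theorem gives $|\tau_j|\le sj^4/2$. Apply Lemma~\ref{lem:mask} with $\kappa=m^5s\le m^5V/N$. Then $1-\nu(\{0\})\le\kappa$ and $1-\nu'(\{x\})\le p+\kappa\le2m^5C/N$.
\end{proof}

\subsection{Lower Bound for Every Action Set (Theorem \ref{thm:lower})}

Let $L'=220m^5$. Fix $C\ge\sqrt T$ and $V\le C$, and put $B=3\Phi(L'V)$. Let $(n,\theta,\theta')$ be feasible for $\Psi(B,V,C)$. For $a\in\A$, define
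\[
x(a)=\ip{\theta'-\theta}{a},\qquad N(a)=\min\{n,\,B/\Delta_\theta(a)\}.
\]
By \eqref{eq:feas}, Lemma~\ref{lem:pair} applies to $x(a)$ and $N(a)$, and gives laws $\nu_a,\nu_a'$. In both cases of its hypothesis, $|x(a)|\le2C/N(a)$.

Call a round $t\le n$ \emph{early} if $\sum_{\tau\le t}1/N(A_\tau)\le11$. Consider two environments, which attack only in early rounds.
\begin{itemize}
\item In the first, the parameter is $\theta$. The adversary draws $U_t\sim\nu_{A_t}$ and sets $c_t=U_t$.
\item In the second, the parameter is $\theta'$. The adversary draws $U_t\sim\nu'_{A_t}$ and sets $c_t=U_t-x(A_t)$.
\end{itemize}
In both, early rewards equal $\ip{\theta}{A_t}+U_t+\epsilon_t$.

Let $\mathcal E$ be the event that round $n$ is early. It is determined by the transcript stopped just before the first reward that is not early. By the chain rule, the divergence between the two stopped transcripts is at most $11/100$. By Pinsker's inequality, the two probabilities of $\mathcal E$ differ by at most $0.24$.

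The expected numbers of attacked rounds are at most $11m^5V$ and $22m^5C$. Now stop the two adversaries before they exceed the budgets $L'V$ and $L'C$, respectively. By Markov's inequality, this changes the two processes with probability at most $0.05$ and $0.1$. (If $V=0$, the first adversary never attacks.)

Against the first stopped adversary, $\EE R_T\le\Phi(L'V)\le B$. Since $1/N(a)\le1/n+\Delta_\theta(a)/B$, the event $\mathcal E$ holds whenever $R_T\le10B$. This has probability at least $0.9$. Against the second stopped adversary, $\mathcal E$ therefore has probability at least $0.9-0.05-0.24-0.1>\frac12$.

On $\mathcal E$ we have $\sum_{t\le n}|x(A_t)|\le22C$. By \eqref{eq:id}, the regret under $\theta'$ is then at least $n(\mu^*(\theta')-\mu^*(\theta))-22C$. Its expectation is at most $\Phi(L'C)$, so
\[
n\big(\mu^*(\theta')-\mu^*(\theta)\big)\le2\Phi(L'C)+22C\le3\Phi(L'C).
\]
This is \eqref{eq:secure} for the profile $3\Phi(L'\,\cdot)$. \qed

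\subsection{Lower Bound on the Ball (Theorem \ref{thm:balllower})}

For $T\ge d^2$, the uncorrupted minimax regret on the ball is $\Omega(d\sqrt T)$ \cite[Thm.~24.2]{ls}. It remains to prove the bound $\tilde\Omega(\min\{T,\sqrt d\,C\})$ for integers $C\ge1$.

Draw $\theta$ uniformly from the unit sphere. Setting the mean to zero in the first $C$ rounds forces expected regret $\min\{C,T\}$. Let
\[
r=\sqrt{2\log(20T)/d},\qquad\kappa=2m^3r .
\]
If $\kappa>\frac1{10}$, then $d$ is polylogarithmic in $T$ and we are done. So assume $\kappa\le\frac1{10}$, and let $n=\min\{T,\lfloor C/(10\kappa)\rfloor\}$.

For $|x|\le r$, Lemma~\ref{lem:mask} applies to $\omega=\delta_x$ with this $\kappa$, because $|\tau_j|\le j^2r$. It gives a law $\nu'_x$ with $1-\nu'_x(\{x\})\le\kappa$. The reference law $\nu$ does not depend on $x$. In the first $n$ rounds, the adversary draws the mean reward from $\nu'_x$ with $x=\ip{\theta}{A_t}$. It stops if $|x|>r$ or if its budget would be exceeded. The latter has probability at most $n\kappa/C\le0.1$.

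If the rewards were i.i.d.\ from $\bar\nu$, the actions would be independent of $\theta$. Each round would then have $|\ip{\theta}{A_t}|>r$ with probability at most $2e^{-dr^2/2}=1/(10T)$. By the chain rule and Pinsker's inequality, passing to the laws $\bar\nu'_x$ changes the law of the stopped transcript by at most $0.1$ in total variation. So with probability at least $0.7$, all of the first $n$ actions have $|\ip{\theta}{A_t}|\le r\le\frac12$. On this event, $R_T\ge n/2=\tilde\Omega(\min\{T,\sqrt d\,C\})$. \qed

\subsection{Lower Bounds for Other Adversaries (Proposition \ref{prop:needed})}

We adapt the imitation argument of \cite[Thm.~4]{blks}. Let $a_0\in\A$ have maximal norm. Since $\A$ spans $\RR^d$, there is a vector $v\perp a_0$ with $\|v\|=\frac12$ and $\mu^*(v)>0$. Put $g=\mu^*(v)/3$, $\theta=ga_0$ and $\theta'=\theta+v$. Then $\theta,\theta'\in\BB$ and $\mu^*(\theta')-\mu^*(\theta)\ge g$.

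We have $\Delta_\theta(a)\ge\frac g2\|a-a_0\|^2$. So $x(a)=\ip va$ satisfies $|x(a)|\le\sqrt{\Delta_\theta(a)/g}$. On any uncorrupted instance with parameter $\theta$, it follows that
\[
\EE\sum_t|x(A_t)|\le X:=\sqrt{RT/g}.
\]

Let the true parameter be $\theta'$, with Gaussian noise. In each variant, the adversary can reproduce the law of an uncorrupted instance with parameter $\theta$, at expected cost at most $|x(A_t)|$ in round $t$:
\begin{itemize}
\item[(a)] It sets $c_t=-x(A_t)$.
\item[(b)] It uses a maximal coupling of the two Gaussian reward laws, whose total variation distance is at most $|x(A_t)|$.
\item[(c)] It sets $c_t=-\operatorname{sign}x(A_t)$ with probability $|x(A_t)|$. Then $\epsilon_t+c_t+x(A_t)$ is an admissible noise.
\end{itemize}
By Markov's inequality, with probability at least $\frac12$ both the total cost and $\sum_t|x(A_t)|$ are at most $4X$. On this event a budget of $4X$ suffices, and \eqref{eq:id} gives $R_T\ge gT-4X$. \qed

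\section{Proofs for Convex Action Sets}\label{app:geometry}

For convex $\A$ and $0<\alpha\le\eta$, we have
\begin{equation}\label{eq:conv}
\|v\|_{\theta,\eta}\le\frac{2\eta}\alpha\|v\|_{\theta,\alpha}.
\end{equation}
Indeed, let $a^*$ be optimal and $\Delta_\theta(a)\le\eta$. Then $a'=a^*+\frac\alpha\eta(a-a^*)$ has gap at most $\alpha$, and $a=\frac\eta\alpha a'-(\frac\eta\alpha-1)a^*$. In particular, \eqref{eq:growth} always holds with $q=1$.

\subsection{Proof of Corollary \ref{cor:convex}}

\textbf{Sufficiency.} Let $K\ge1$, with $K=\tilde O(1)$, bound the logarithmic factor in \eqref{eq:growth} for $\alpha\ge T^{-1/2}$. Put
\[
F(C)=\big((\sqrt T+C)/T\big)^{q/2},\qquad\Phi(C)=2KTF(C)+C .
\]
Since $\Phi(LC)\le L\Phi(C)$, it suffices by Theorem~\ref{thm:upper} to show that $\Phi$ is secure.

Let $(n,\theta,\theta+v)$ be feasible for $\Psi(\Phi(V),V,C)$. Its value is at most $2n$, which is at most $\Phi(C)$ if $F(C)\ge1$ or $n\le C$. Otherwise, set $\alpha=F(V)$, $\eta=F(C)$ and $s=2KT/n\ge1$. Condition \eqref{eq:feas} with $N=n$ gives $\|v\|_{\theta,s\alpha}\le(T/n)(\alpha\eta)^{1/q}$. Applying \eqref{eq:growth} at the parameter $\theta/s$ gives $\|v\|_{\theta,s\eta}\le s\eta/2$.

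By \eqref{eq:conv}, every $a$ with $\Delta_\theta(a)>s\eta$ then has $\ip va\le\Delta_\theta(a)$. Hence $\mu^*(\theta+v)-\mu^*(\theta)\le s\eta/2$. The value of the triple is thus at most $KT\eta\le\Phi(C)$.

\textbf{Necessity.} By Theorem~\ref{thm:lower} and the monotonicity of $\Psi$ in $B$, for each $T$ there is a $K\ge1$, with $K=\tilde O(1)$, such that
\begin{equation}\label{eq:nec}
\Psi\big(KT(V/T)^{q/2},V,C\big)\le KT(C/T)^{q/2}\qquad\text{for }\sqrt T\le V\le C\le T .
\end{equation}
Fix $\alpha\le\eta\le1$, $\theta\in\BB$ and $v\ne0$. By \eqref{eq:conv}, we may assume that $\alpha$ is below a small constant. Rescale $v$, changing its sign if needed, so that $\|v\|_{\theta,\eta}=3\eta$ and the maximum is attained with a positive inner product. Then $\mu^*(\theta+v)-\mu^*(\theta)\ge2\eta$. By \eqref{eq:conv}, $|\ip va|\le12$ on $\A$. So there is a $c\in(0,1]$, depending only on $\A$, with $c(\theta+v)\in\BB$.

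Take $T=\lceil\alpha^{-5}\rceil$, $V=T(c\alpha/K)^{2/q}$ and $C=T(c\eta/K)^{2/q}$. For small $\alpha$ we have $V\ge\sqrt T$. The triple $(T,c\theta,c(\theta+v))$ has value at least $2c\eta T$, while the right side of \eqref{eq:nec} is $c\eta T$. It is therefore infeasible, and some $N\le T$ has $\|v\|_{\theta,\alpha T/N}>\sqrt{CV}/N$. By \eqref{eq:conv},
\[
\|v\|_{\theta,\alpha}\ge\frac{\sqrt{CV}}{2T}\ge\frac{c^2}{2K^2}(\alpha\eta)^{1/q}.
\]
Since $K=\operatorname{polylog}(e/\alpha)$ for this $T$, we obtain \eqref{eq:growth}.

\textbf{The $\ell_q$ ball, $1<q\le2$.} We use Clarkson's inequality and uniform convexity \cite{bcl}:
\[
\|x+y\|_q^q+\|x-y\|_q^q\le2\|x\|_q^q+2\|y\|_q^q,\qquad\Big\|\frac{a+x}2\Big\|_q\le1-\frac{q-1}8\|a-x\|_q^2 ,
\]
the second for $a,x\in\A$. Let $r=\mu^*(\theta)\le1$. If $r\le\alpha$, then all gaps are at most $2\alpha$, and \eqref{eq:conv} bounds the ratio in $G$ by $4$. This suffices, because $\eta^{1-1/q}\alpha^{-1/q}\ge1$.

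Otherwise, let $x$ be optimal for $\theta$ and put $s=\frac14(\alpha/r)^{1/q}$. Choose $y$ with $\|y\|_q=s$ and $\ip vy=s\|v\|_*$, where $\|\cdot\|_*$ is the dual norm. The actions $a_\pm=(x\pm y)/\|x\pm y\|_q$ satisfy
\[
\sum_\pm\|x\pm y\|_q\,\Delta_\theta(a_\pm)=r\Big(\sum_\pm\|x\pm y\|_q-2\Big)\le2rs^q\le\frac\alpha2 .
\]
Both therefore have gap at most $\alpha$. Writing $2y=\|x+y\|_qa_+-\|x-y\|_qa_-$ gives $\|v\|_*\le5(r/\alpha)^{1/q}\|v\|_{\theta,\alpha}$.

By uniform convexity, $\Delta_\theta(a)\le\eta$ implies $\|a-x\|_q^2\le4\eta/((q-1)r)$. Using $r,\eta\le1$ and $q\le2$, we conclude that
\[
\frac{\|v\|_{\theta,\eta}}{\|v\|_{\theta,\alpha}}\le1+\frac{10}{\sqrt{q-1}}\,\eta^{1/2}\alpha^{-1/q}r^{1/q-1/2}=O\big(\eta^{1-1/q}\alpha^{-1/q}\big).
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:rates}}

In both cases, there are $\theta,\theta'\in\BB$ and a constant $K$ such that
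\[
\mu^*(\theta')>\mu^*(\theta),\qquad|\ip{\theta'-\theta}{a}|\le K\Delta_\theta(a)^{1/q}\quad\text{for all }a\in\A .
\]
For the $\ell_q$ ball, take $\theta=e_1/2$ and $\theta'=(e_1+e_2)/2$, and note that $|a_2|^q\le1-|a_1|^q\le4\Delta_\theta(a)$. For a polytope, take the pair from the proof of Proposition~\ref{prop:needed}. Both sides of the inequality vanish at the vertex $a_0$, and every other vertex has a positive gap. So for large $K$ the inequality holds at all vertices, and by convexity it holds on $\A$.

Let $C=C^\circ/L'$, $V\le C$ and $B=3\Phi(L'V)$. For large $T$ we have $C\ge\sqrt T$, and Theorem~\ref{thm:lower} gives $\Psi(B,V,C)\le3\Phi(C^\circ)=o(T)$. The triple $(T,\theta,\theta')$ is therefore infeasible. Hence some $N\in(C,T]$ satisfies
\[
K(B/N)^{1/q}>\sqrt{C(V+\sqrt N)}/N .
\]
Both $C$ and $N$ are $\tilde\Theta(T)$, so
\[
\Phi(L'V)=\tilde\Omega\big(T^{1-q/2}(V+\sqrt T)^{q/2}\big)=\tilde\Omega\big(\Phi_q(L'V)\big).
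\]
This covers all budgets up to $C^\circ$. Budgets between $C^\circ$ and $T$ follow from the monotonicity of $\Phi$, since $\Phi_q(C^\circ)=\tilde\Omega(T)$. \qed

\end{document}
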